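# Nearly tight approximability of the matrix bid auction with a common ranking and non-negative entries

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix bid ranks the items of a combinatorial auction and prices each item according to its position in the bundle received. Goossens and Spieksma showed that winner determination has no polynomial-time approximation scheme, unless P = NP, even if all bidders use the same ranking. Their instances have non-negative entries. For a common ranking and non-negative entries, we determine the best polynomial-time approximation ratio up to a factor O(log log m), assuming P ≠ NP, where m is the number of items. It is NP-hard to approximate this problem within Ω(log m/(log log m)²), even if all entries are 0 or 1, and there is a deterministic O(log m/log log m)-approximation algorithm. For the same class of instances, the worst-case integrality gap of the two standard formulations is Θ(log m/log log m). If either assumption is dropped, approximation within m^{1/2−ε} is NP-hard.

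*Keywords:* Combinatorial auction; Matrix bids; Winner determination; Hardness of approximation; Integrality gap

## 1. Introduction

Combinatorial auctions sell several items at once and accept bids on bundles, so that a buyer can report that some items are worth more, or less, together than apart (see Cramton et al. [1]). The price of this freedom is a hard winner determination problem. With m items, approximating the maximum revenue within m^{1/2−ε} is NP-hard, even if each bidder wants a single bundle (Lehmann et al. [2], Sandholm [3], Zuckerman [4]). A ratio of O(√m) is attainable whenever a most profitable bundle at given item prices can be computed (Blumrosen and Nisan [5]).

One response is to restrict the language in which bids are written. Matrix bids, introduced by Day [6] and studied by Day and Raghavan [7], form such a language; their economic properties are examined by Goossens et al. [8]. Each bidder j ranks the items and submits entries b_{ijk}, the amount offered for item i if it comes kth among the items that j wins.

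This paper concerns the case where all n bidders submit the same ranking. We number the items 1, …, m in that order, write [m] = {1, …, m}, and let k(i,S) = |S ∩ [i]|. The bid of j on S ⊆ [m] is

$$b_j(S)=\sum_{i\in S} b_{i,j,k(i,S)}. \tag{1}$$

The winner determination problem asks for pairwise disjoint sets T_1, …, T_n that maximize Σ_j b_j(T_j). Items may remain unsold. We denote the optimum by OPT, and we call the problem MBI⁺ when the ranking is common and all entries are non-negative. Logarithms are to base 2.

As an example, let the items be three successive advertising slots, and consider the following bid.

| | k = 1 | k = 2 | k = 3 |
|---|---|---|---|
| Slot 1 | 1 | | |
| Slot 2 | 0 | 0 | |
| Slot 3 | 0 | 5 | 0 |

This advertiser offers 6 for {1,3}, 5 for {2,3} and nothing for {3}. Slot 2 never earns anything itself, but it can replace slot 1 in moving slot 3 to the second position. Such replacements drive both our lower and our upper bound.

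### 1.1. Motivation

A common ranking is natural when the items are ordered in time or space. Goossens and Spieksma [9, Theorem 1] proved that it does not make the problem easy: there is no polynomial-time approximation scheme unless P = NP. Their reduction uses entries in {0,1,2,3}, so it is a result about MBI⁺. They also solved the problem in polynomial time for a fixed number of bidders with a common ranking.

To our knowledge, no better bounds have been published for MBI⁺. Its approximability was thus known to lie between a constant larger than 1 and O(√m). The usual route to stronger hardness is to encode bidders who want one specific bundle, which a matrix bid can do through a private ranking or through negative entries. MBI⁺ offers neither, and our algorithm shows that it is indeed much easier to approximate than these variants.

### 1.2. Our contribution

In Section 2, we strengthen the theorem of [9] from a constant factor to Ω(log m/(log log m)²). The complexity assumption is still P ≠ NP, and only the entries 0 and 1 are used (Theorem 1). In Section 3, we determine the integrality gap of the formulations in [6,9] on MBI⁺ up to a constant factor (Theorem 2). The upper bound on this gap comes from Section 4, where we give a deterministic O(log m/log log m)-approximation algorithm for MBI⁺ (Theorem 3). Table 1 summarizes the resulting picture. Its last two rows follow from standard arguments, which we include for comparison.

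**Table 1.** Approximability of winner determination with matrix bids.

| Ranking | Entries | NP-hard ratio | Polynomial-time ratio |
|---|---|---|---|
| Common | Non-negative | Ω(log m/(log log m)²) | O(log m/log log m) |
| Common | Arbitrary | m^{1/2−ε} | O(√m) |
| Individual | Non-negative or arbitrary | m^{1/2−ε} | O(√m) |

Several ideas come from other problems. Creating conflicts at geometrically separated scales resembles the use of job frequencies by Mastrolilli and Svensson [10] for shop scheduling. Letting many participants take part in one agreement test follows the multi-prover approach of Feige [11]. Our algorithm uses randomized rounding with alterations, as in Bansal et al. [12], except that it gives up individual payments rather than whole bids.

## 2. Computational complexity

The main result of this paper is the following.

**Theorem 1.** *There is a constant c > 0 such that it is NP-hard to approximate the winner determination problem of the matrix bid auction within a factor c log m/(log log m)², even if all bidders have the same ranking and every entry is 0 or 1.*

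We first build a block of items for which L bidders compete. We then derive a collection of tests from the label cover problem, and finally represent each test by a block.

### 2.1. A block of items

Fix an integer L ≥ 2 and put Δ = L³. We define sequences of items recursively, and write t_ℓ for the length of a block of level ℓ.

- A block of level 0, called a *leaf*, consists of L items.
- For ℓ = 1, …, L, a block of level ℓ consists of Δ blocks of level ℓ−1, its *children*, with a *gap of level ℓ* between each two consecutive children. Such a gap consists of L *lanes* of 3t_{ℓ−1} items each.

A block of level L has Δ^L leaves. Since t_ℓ ≤ (3L+1)Δt_{ℓ−1} ≤ 4L⁴t_{ℓ−1}, its length satisfies

$$t_L\le L(4L^4)^L. \tag{2}$$

For r ∈ A ⊆ [L], let R(r,A) be the subset of this block that consists of

- the rth item of every leaf,
- all items of every gap of level r, and
- the rth lane of every gap whose level is not in A.

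For sets A_1, …, A_L ⊆ [L], let ω(A_1, …, A_L) be the largest size of a set C ⊆ [L] such that C ⊆ A_r for all r ∈ C.

**Lemma 1.** *Consider a block of level L.*

(a) *For each A ⊆ [L], the sets R(r,A) with r ∈ A are pairwise disjoint.*

(b) *Let A_1, …, A_L ⊆ [L], let c_1, …, c_L be integers, and let T_1, …, T_L be pairwise disjoint subsets of the block. Say that r* scores *in a leaf if r ∈ A_r and the rth item i of that leaf satisfies*

$$i\in T_r,\qquad k(i,T_r)=k(i,R(r,A_r))+c_r. \tag{3}$$

*Then the number of pairs (r, leaf) such that r scores in the leaf is at most (ω(A_1, …, A_L)+1)Δ^L.*

**Proof.** (a) The sets use different items of each leaf. A gap of level ℓ ∈ A is used only by R(ℓ,A). In a gap of level ℓ ∉ A, the sets use different lanes.

(b) Call an ordered pair (r,r′) *conflicting* if r ∈ A_r, r′ ∈ A_{r′} and r ∉ A_{r′}. In particular, r ≠ r′. We claim that, within any block of level r, the leaves in which both r and r′ score all belong to one child.

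Suppose that two such leaves lie in children separated by d ≥ 1 gaps of level r, and put t = t_{r−1}. The stretch from the first of these children to the second, both included, has (d+1)t + 3Ltd items. Subtracting the equations (3) for the two leaves eliminates c_r. Hence, between the rth items of these leaves, T_r has as many items as R(r,A_r), which is at least 3Ltd. Likewise, T_{r′} has at least 3td items in the stretch, because R(r′,A_{r′}) contains a lane of each of the d gaps. As T_r and T_{r′} are disjoint, we obtain 3d ≤ d+1, a contradiction.

By the claim, the members of a conflicting pair both score in at most Δ^{L−1} leaves. There are fewer than L² such pairs. The leaves in which some conflicting pair scores therefore contribute at most L·L²Δ^{L−1} = Δ^L in total. In any other leaf, the set C of scoring indices satisfies C ⊆ A_r for all r ∈ C, so |C| ≤ ω(A_1, …, A_L). □

### 2.2. From label cover to tests

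An instance of *label cover* consists of a bipartite multigraph (U,V,E), an alphabet Σ, and a possibly partial map π_e from Σ to Σ for each edge e. A labeling f: U ∪ V → Σ satisfies e = (u,v) if π_e(f(v)) = f(u). The *value* of the instance is the largest fraction of edges satisfied by a labeling. Let N be the size of the instance, so that |U|, |V|, |E|, |Σ| ≤ N. We use the following result of Dinur and Steurer [13, Corollary 1.4], which builds on Moshkovitz and Raz [14]:

*For every constant γ > 0, it is NP-hard to distinguish label cover instances of value 1 from instances of value at most (log N)^{−γ}.*

The games in [13] may have edge weights. These can be replaced by parallel edges at the cost of a factor 2 in the lower value. This factor, and polynomial changes in N, are absorbed by the choice of γ.

We take γ = 4, assume that N exceeds a sufficiently large constant, and set

$$L=\left\lfloor \frac{\log N}{\log\log N}\right\rfloor,\qquad \kappa=\lceil\log L\rceil+1.$$

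A *test* τ specifies, for each position r ∈ [L], a vertex v_{τ,r} ∈ V and a map A_{τ,r} that assigns a subset of [L] to each label in Σ.

**Lemma 2.** *Given a label cover instance, one can construct in polynomial time a non-empty list 𝒯 of tests with the following properties.*

(a) *If the instance has value 1, there is a map f: V → Σ such that, for each τ, the L sets A_{τ,r}(f(v_{τ,r})) all equal one set A_τ. The average of |A_τ| over 𝒯 is L/2.*

(b) *If the instance has value at most (log N)^{−4}, then for all maps f_1, …, f_L: V → Σ, the average over τ ∈ 𝒯 of*

$$\omega\big(A_{\tau,1}(f_1(v_{\tau,1})),\dots,A_{\tau,L}(f_L(v_{\tau,L}))\big)$$

*is at most κ+1.*

**Proof.** We describe a random test; the list 𝒯 has one test for each outcome of the random choices. The construction uses standard hash families (see Carter and Wegman [15]).

Fix a prime q with N < q ≤ 2N. Let F be the field with 2^L elements, and fix a bijection between F and the subsets of [L]. Regard Σ as a subset of F^t, where t = ⌈(log N)/L⌉. Choose, uniformly and independently,

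- an edge of E, whose endpoint in U we call u,
- two numbers α, β ∈ {0, …, q−1},
- a vector w ∈ F^t, and
- a polynomial P over F of degree less than κ.

Number the edges at u from 0 to d−1, where d is the degree of u. Let e_r be the edge with number ((α+βr) mod q) mod d, and let v_{τ,r} be its endpoint in V. For a ∈ Σ, put

$$A_{\tau,r}(a)=P(\langle w,\pi_{e_r}(a)\rangle)$$

if π_{e_r}(a) is defined, and A_{τ,r}(a) = ∅ otherwise. The number of outcomes is |E|q²2^{L(t+κ)}. This is polynomial in N, since L(t+κ) = O(log N).

For (a), take a labeling f that satisfies all edges. All L sets then equal P(⟨w,f(u)⟩), which is a uniformly random subset of [L].

For (b), put a_r = π_{e_r}(f_r(v_{τ,r})), which may be undefined, and A_r = A_{τ,r}(f_r(v_{τ,r})). Fix r ≠ r′. Suppose first that e_r and e_{r′} were independent uniform edges at u. The probability that a_r and a_{r′} are defined and equal would then be at most the value of the instance. To see this, label V by f_r, and label each u by projecting f_{r′} along a random edge at u (arbitrarily if the projection is undefined). The expected fraction of satisfied edges is at least the probability in question.

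In our test, α+βr and α+βr′ are independent and uniform modulo q. Given u, each pair of edges at u is therefore selected with probability at most (⌈q/d⌉/q)² ≤ 4/d². It follows that two of the defined labels among a_1, …, a_L coincide with probability at most

$$\binom L2\frac{4}{(\log N)^4}\le\frac{2}{L^2}.$$

If the defined labels are distinct, then two of their inner products with w coincide with probability at most L²2^{−L}. Condition on the edges and on w, and suppose that neither coincidence occurs. Any κ of the sets A_r with a_r defined are now independent uniform subsets of [L], and the sets with a_r undefined are empty. A fixed set C of size κ thus satisfies C ⊆ A_r for all r ∈ C with probability at most 2^{−κ²}. This property is inherited by subsets, so ω(A_1, …, A_L) ≥ κ has conditional probability at most L^κ2^{−κ²} ≤ 2^{−κ} ≤ 1/L.

Altogether, for large N,

$$\Pr[\omega\ge\kappa]\le \frac2{L^2}+L^22^{-L}+\frac1L\le\frac2L .$$

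Since ω ≤ L, the expectation of ω is at most (κ−1)+2. □

### 2.3. The reduction

**Proof of Theorem 1.** Take the tests of Lemma 2 and number the labels 1, …, |Σ|. There is a bidder (v,r) for each v ∈ V and r ∈ [L]. In test τ, position r is *held* by bidder (v_{τ,r}, r). Different positions are held by different bidders.

The common ranking has two parts. The *main part*, which comes last, consists of one block of level L for each test, placed one after another. Let M be its length. It is preceded by a *reservoir*, which contains a separate segment of 2M|Σ| items for each bidder.

For each bidder j = (v,r) and label a, we define a *plan* S_j(a). It contains the first 2Ma items of j's segment. In addition, for each test τ with v_{τ,r} = v and r ∈ A_{τ,r}(a), it contains the set R(r,A_{τ,r}(a)) in the block of τ. We put b_{ijk} = 1 if there is a label a such that i is a leaf item in S_j(a) and k = k(i,S_j(a)). All other entries are 0.

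By (2), t_L = 2^{O(L log L)} = N^{O(1)}. Hence the auction can be constructed in polynomial time, and m = N^{O(1)}.

Suppose that the label cover instance has value 1, and let f be as in Lemma 2(a). Give each bidder j = (v,r) the set S_j(f(v)). These sets are disjoint by Lemma 1(a). The block of τ yields revenue |A_τ|Δ^L, so

$$\mathrm{OPT}\ge \tfrac L2\,|\mathcal T|\,\Delta^L. \tag{4}$$

Now suppose that the instance has value at most (log N)^{−4}, and consider any allocation (T_j). We first show that a bidder can pay according to only one of its plans. Let j receive s items from the reservoir. If j pays for a leaf item i, then there is a label a with i ∈ S_j(a) and k(i,T_j) = k(i,S_j(a)). The main part contributes between 1 and M to each of these two counts. Therefore

$$|s-2Ma|<M,$$

and at most one label a satisfies this inequality. For j = (v,r), let f_r(v) be this label if it exists, and an arbitrary label otherwise.

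Consider the block of a test τ, and let j be the holder of position r. No other bidder can pay for the rth item of a leaf in this block. We apply Lemma 1(b), taking as rth set the items of T_j in the block, and A_r = A_{τ,r}(f_r(v_{τ,r})). For c_r we take the number of items of S_j(f_r(v_{τ,r})) that precede the block, minus the number of items of T_j that precede it. Whenever j pays for an item of a leaf, r scores in that leaf. Summing over the tests and using Lemma 2(b) gives

$$\mathrm{OPT}\le(\kappa+2)\,|\mathcal T|\,\Delta^L. \tag{5}$$

The ratio between the bounds (4) and (5) is L/(2κ+4) = Ω(log N/(log log N)²). Since m = N^{O(1)}, this is Ω(log m/(log log m)²). □

### 2.4. Negative entries and individual rankings

If either assumption of MBI⁺ is dropped, the standard reduction for single-minded bidders [2,3] carries over.

**Proposition 1.** *For every ε > 0, winner determination is NP-hard to approximate within m^{1/2−ε} for matrix bids with a common ranking and entries in {−1,0,1}. The same holds for individual rankings and entries in {0,1}.*

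**Proof.** Given a graph with ν vertices, create an item for each vertex and each edge, so that m ≤ ν². Rank the items arbitrarily. For each vertex j create a bidder, and let S_j = {i_1 < … < i_s} consist of j and its incident edges. Put b_{i_k,j,k} = 0 for k < s and b_{i_s,j,s} = 1, and set all other entries of j to −1. A bundle with a positive bid uses the entry 1 and no entry −1, so it equals S_j.

For the second statement, let j instead rank S_j first, with entry 1 in row s and column s and entry 0 elsewhere. The bid is then 1 on supersets of S_j and 0 otherwise.

In both cases, OPT is the independence number of the graph. This number is NP-hard to approximate within ν^{1−2ε} [4]. □

## 3. Mathematical formulations

The LP-relaxation of the set packing formulation is

$$\text{maximize}\quad \sum_{j}\sum_{S\subseteq[m]} b_j(S)\,y(S,j) \tag{6}$$

subject to

$$\sum_j\sum_{S\ni i}y(S,j)\le1\qquad \forall i\in[m], \tag{7}$$

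$$\sum_S y(S,j)\le 1\qquad\forall j\in[n], \tag{8}$$

and y ≥ 0. We denote its optimum by LP. Goossens and Spieksma proved that, for arbitrary matrix bids, it can be solved in polynomial time [9, Corollary 1]. A basic optimal solution has at most m+n non-zero variables. They also proved that the relaxation of Day's assignment formulation has the same optimum [9, Theorem 3], so the theorem below applies to both formulations.

The O(√m) bounds in Table 1 follow from a familiar rounding argument. Discard the non-positive bids in the support of y. By (7), the bundles with more than √m items have total weight at most √m, so the best of them recovers a fraction 1/√m of their contribution. Accept the other bids greedily by value. Each accepted bid removes bids of no greater value and of total weight at most √m+1. The better of the two solutions has value at least LP/(2√m+1). For MBI⁺, the relaxation is much stronger.

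**Theorem 2.** *Over the instances of MBI⁺ with n bidders and m ≥ 4 items, the supremum of LP/OPT is*

$$\Theta\big(\min\{n,\ \log m/\log\log m\}\big).$$

*The lower bound holds with entries in {0,1}.*

**Proof.** Constraints (8) give LP ≤ Σ_j max_S b_j(S) ≤ n·OPT. The other upper bound is Theorem 3 below.

For the lower bound, take one block of level L and L bidders. Bidder r has entry 1 in row i and column k(i,R(r,{r})) whenever i is the rth item of a leaf. All other entries are 0. Put y(R(r,{r}), r) = 1/2 for all r. A leaf item belongs to one of these sets. An item in lane r of a gap of level ℓ belongs only to R(r,{r}) and R(ℓ,{ℓ}). Thus y is feasible, and LP ≥ LΔ^L/2.

Lemma 1(b), with A_r = {r}, c_r = 0 and hence ω = 1, gives OPT ≤ 2Δ^L. The gap is therefore at least L/4.

Choose the largest L ≤ n with L(4L⁴)^L ≤ m, and add zero bidders and lowest-ranked zero items as needed. If no L ≥ 2 qualifies, the claimed lower bound is a constant and holds trivially. □

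## 4. A rounding algorithm for the matrix bid auction

In this section we show that Theorem 1 is tight up to a factor O(log log m).

**Theorem 3.** *There is a deterministic polynomial-time algorithm that, given matrix bids with a common ranking and non-negative entries, finds an allocation of value Ω(log log m/log m)·LP.*

The algorithm draws a tentative bundle S_j for each bidder from the LP solution. These bundles may overlap. It then selects a subset V_j ⊆ S_j of *kept* items, which j will receive in the same positions as in S_j. The other items only serve to put the kept items in these positions, and may be exchanged.

### 4.1. Exchanging items

Let V_j ⊆ S_j ⊆ [m] be given for each j. If V_j ≠ ∅, we create a *request* of bidder j for each x ∈ S_j with x ≤ max V_j. Its *window* is the interval [a,a′], where a is the largest element of V_j ∪ {1} with a ≤ x, and a′ is the smallest element of V_j with a′ ≥ x. Every window contains its own x, and the window of a kept item is a singleton.

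**Lemma 3.** *Suppose that every interval I ⊆ [m] contains the windows of at most |I| requests. Then one can find, in polynomial time, an allocation of value at least Σ_j Σ_{i∈V_j} b_{i,j,k(i,S_j)}.*

**Proof.** The union of the windows of any set of requests splits into maximal intervals, and each of these windows lies in one of them. The hypothesis thus implies Hall's condition, so we can match the requests to distinct items in their windows. Let T_j consist of the items matched to requests of j.

Consider i ∈ V_j. Its own request is matched to i. The requests of j with x < i have windows within [1,i], and those with x > i have windows within [i,m]. Since i is taken, they are matched to items before and after i, respectively. Hence k(i,T_j) = k(i,S_j). The other items of T_j contribute non-negative amounts. □

### 4.2. Choosing the kept items

By appending items with zero entries, we may assume that m ≥ 2 is a power of two. Put h = log m + 1 and

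$$g=\left\lceil\frac{\log h}{4}\right\rceil,\qquad \delta=2^{-g-2},\qquad K=\lceil\sqrt h\,\rceil,\qquad p=\frac{g}{250h}.$$

Since g ≤ 2^{g−1} < h^{1/4}, we have

$$1/\delta\le 8h^{1/4},\qquad p\le h^{-3/4}/250,\qquad \sqrt h\le K\le2\sqrt h. \tag{9}$$

A *dyadic interval* is an interval [(a−1)2^s+1, a2^s] ⊆ [m] with integers a ≥ 1 and s ≥ 0. Each item lies in h dyadic intervals, and these form a chain. For a dyadic interval D, let D* be the union of D and the at most two adjacent dyadic intervals of the same length. For a bundle S, define

$$z_S(D)=\frac{|S\cap D^*|}{|D|}.$$

For a feasible solution y, constraints (7) give

$$\sum_j\sum_S y(S,j)\,z_S(D)\le3. \tag{10}$$

We need the following notions.

- A bundle S *blocks* item i if some interval I containing i satisfies |I \ S| < 2δ|I|.
- The *seniority* σ_S(D) is the number of dyadic intervals D′ ⊇ D with z_S(D′) > δ/2.
- Given S_1, …, S_n, a dyadic interval D is *crowded* if Σ_j z_{S_j}(D) − max_j z_{S_j}(D) > δ. Its *leader* is the bidder j with the largest σ_{S_j}(D), with ties broken by index.

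**Algorithm 1.** ROUND(y)

1. Independently for each bidder j, choose S_j = S with probability p·y(S,j). With the remaining probability, let S_j = ∅.
2. Let V_j consist of the items i ∈ S_j such that
   - (i) no bundle S_{j′} with j′ ≠ j blocks i, and
   - (ii) j is the leader of every crowded dyadic interval that contains i.
3. Return the allocation of Lemma 3.

We first check that step 3 is always possible.

**Lemma 4.** *For any bundles S_1, …, S_n, the sets V_j of step 2 satisfy the hypothesis of Lemma 3.*

**Proof.** Fix an interval I. At most |S_j ∩ I| requests of j have their window in I, and there are none unless j keeps an item of I. In particular, we are done if at most one bidder keeps items of I.

Choose s with |I| ≤ 2^s < 2|I|. Then I meets one or two dyadic intervals of length 2^s, and I ⊆ D* for each such interval D.

Suppose that one of them, say D, is not crowded, and let j* maximize z_{S_j}(D). Then

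$$\sum_{j\ne j^*}|S_j\cap I|\le\delta|D|<2\delta|I|.$$

If Σ_j |S_j ∩ I| ≤ |I|, we are done. Otherwise |I \ S_{j*}| < 2δ|I|, so S_{j*} blocks every item of I. By (i), only j* can keep items of I.

Suppose next that all dyadic intervals of length 2^s that meet I are crowded. By (ii), only the leader of such an interval keeps items in it. The only case left is that I meets two intervals D′ and D″ with different leaders j′ and j″. Then 1 ∉ I, since otherwise I ⊆ [1,2^s]. Both endpoints of any window in I are therefore kept items of its bidder. The windows of j′ in I thus lie in I ∩ D′, and those of j″ lie in I ∩ D″. Their total number is at most |I ∩ D′| + |I ∩ D″| = |I|. □

### 4.3. The value of the allocation

A bundle that nearly fills an interval is dense at many scales. This is the source of the factor log log m in Theorem 3.

**Lemma 5.** *For each item i, the sum of y(S,j) over all pairs (S,j) such that S blocks i is at most 1 + 6h/g.*

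**Proof.** By (7), the pairs with i ∈ S have total weight at most 1. Suppose that i ∉ S and that S blocks i through an interval I. Then 1 ≤ |I \ S| < 2δ|I|, so 2^{−g}|I| > 2. Consequently, exactly g dyadic intervals D containing i satisfy

$$4\delta|I|=2^{-g}|I|<|D|\le|I|.$$

For each such D, the interval I has a subinterval of length |D| that contains i. This subinterval lies in D*, and fewer than 2δ|I| < |D|/2 of its items are outside S. Hence z_S(D) ≥ 1/2, and Σ_{D∋i} z_S(D) ≥ g/2.

Summing (10) over the h dyadic intervals that contain i shows that these pairs have total weight at most 3h/(g/2). □

Now fix a bidder j, a bundle S and an item i ∈ S. In the sums below, D ranges over dyadic intervals, and j′ and j″ range over the bidders other than j. Let Y be the number of bidders j′ such that S_{j′} blocks i, and put

$$X(D)=\sum_{j'}z_{S_{j'}}(D),\qquad Q(D)=\sum_{j'\ne j''}z_{S_{j'}}(D)\,z_{S_{j''}}(D),$$

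where the last sum is over ordered pairs. Let 𝒟 be the family of dyadic intervals D containing i with z_S(D) > δ/2 and σ_S(D) ≤ K. The members of 𝒟 have distinct positive seniorities, so |𝒟| ≤ K. Define

$$W(j,S,i)=Y+\frac4{\delta^2}\sum_{D\ni i}Q(D)+\frac1\delta\sum_{D\in\mathcal D}X(D)+\frac2{K\delta}\sum_{D\ni i}X(D). \tag{11}$$

This random variable is non-negative and does not depend on the choice made for bidder j in step 1.

**Lemma 6.** *If S_j = S and i ∉ V_j, then W(j,S,i) ≥ 1. Moreover, E[W(j,S,i)] ≤ 1/2.*

**Proof.** If condition (i) fails, then Y ≥ 1. Otherwise, i lies in a crowded interval D whose leader is not j. We distinguish three cases.

*Case 1: z_S(D) ≤ δ/2.* Let μ = max_{j′} z_{S_{j′}}(D). As D is crowded, X(D) − μ > δ/2. Therefore

$$Q(D)=\sum_{j'}z_{S_{j'}}(D)\big(X(D)-z_{S_{j'}}(D)\big)\ge X(D)\big(X(D)-\mu\big)>\frac{\delta^2}4,$$

and the second term of (11) exceeds 1.

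*Case 2: D ∈ 𝒟.* Removing z_S(D) from the sum over all bidders leaves at least as much as removing the maximum. Hence X(D) > δ, and the third term exceeds 1.

*Case 3: z_S(D) > δ/2 and σ_S(D) > K.* The leader j′ also has seniority larger than K. Thus z_{S_{j′}}(D′) > δ/2 for more than K dyadic intervals D′ ⊇ D. All of them contain i, so the fourth term exceeds 1.

For the expectation, (10) gives E[X(D)] ≤ 3p. By independence, E[Q(D)] ≤ (E[X(D)])² ≤ 9p². Using Lemma 5 and then (9), we find

$$\begin{aligned}
\mathrm E[W(j,S,i)]&\le p\Big(1+\frac{6h}g\Big)+\frac{36hp^2}{\delta^2}+\frac{3pK}\delta+\frac{6ph}{K\delta}\\
&\le\frac7{250}+\frac{2304}{250^2}+\frac{48}{250}+\frac{48}{250}<\frac12 .\qquad\square
\end{aligned}$$

**Proof of Theorem 3.** Compute a basic optimal solution y of (6)–(8), and consider

$$\Phi=\sum_j\sum_{i\in S_j}b_{i,j,k(i,S_j)}\big(1-W(j,S_j,i)\big).$$

The factor 1 − W(j,S_j,i) is always at most 1, and by Lemma 6 it is at most 0 when i ∉ V_j. As the entries are non-negative, Lemmas 3 and 4 show that steps 2 and 3 return an allocation of value at least Φ, for every outcome of step 1.

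For a fixed bundle S, the variable W(j,S,i) is independent of the event S_j = S. Lemma 6 therefore gives

$$\mathrm E[\Phi]\ge\frac p2\sum_j\sum_S y(S,j)\,b_j(S)\ge\frac{\log h}{2000\,h}\,\mathrm{LP}.$$

It remains to remove the randomness, for which we use the method of conditional expectations (see Raghavan [16]). By (11), Φ is a polynomial of degree at most three in the indicators of the events S_j = S, where (S,j) ranges over the support of y. Its coefficients can be computed in polynomial time, and the indicators in each monomial belong to distinct bidders. We can thus evaluate the expectation of Φ in polynomial time, conditional on any choices for a subset of the bidders. Fixing S_1, …, S_n in turn, each time without decreasing this expectation, yields bundles with Φ ≥ E[Φ]. Steps 2 and 3 are deterministic and take polynomial time. □

## 5. Conclusion and further research

We have studied matrix bids with a common ranking and non-negative entries. Unless P = NP, the best ratio attainable in polynomial time lies between Ω(log m/(log log m)²) and O(log m/log log m), and is thus (log m)^{1−o(1)}. The lower bound needs only the entries 0 and 1. Allowing negative entries or individual rankings raises the best ratio to m^{1/2−o(1)}.

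A factor log log m remains between Theorems 1 and 3. By Theorem 2, an algorithm that reduces it cannot be analyzed against the LP-relaxation of the set packing or assignment formulation alone. In our reduction, the factor is lost because L independent random sets A_r typically have ω of order log L. It is open whether a stronger relaxation can exploit this phenomenon in general, or whether a different reduction avoids it. We have also not tried to optimize the constants of the algorithm, or to test it as a source of incumbent solutions in branch-and-price.

## References

[1] Cramton P, Shoham Y, Steinberg R, editors. Combinatorial auctions. Cambridge, MA: MIT Press; 2006.

[2] Lehmann D, O'Callaghan LI, Shoham Y. Truth revelation in approximately efficient combinatorial auctions. Journal of the ACM 2002;49(5):577–602.

[3] Sandholm T. Algorithm for optimal winner determination in combinatorial auctions. Artificial Intelligence 2002;135(1–2):1–54.

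[4] Zuckerman D. Linear degree extractors and the inapproximability of max clique and chromatic number. Theory of Computing 2007;3:103–28.

[5] Blumrosen L, Nisan N. On the computational power of demand queries. SIAM Journal on Computing 2009;39(4):1372–91.

[6] Day RW. Expressing preferences with price-vector agents in combinatorial auctions. PhD thesis, University of Maryland; 2004.

[7] Day RW, Raghavan S. Matrix bidding in combinatorial auctions. Operations Research 2009;57(4):916–33.

[8] Goossens DR, Müller R, Spieksma FCR. Algorithms for recognizing economic properties in matrix bid combinatorial auctions. INFORMS Journal on Computing 2010;22(3):339–52.

[9] Goossens DR, Spieksma FCR. Exact algorithms for the matrix bid auction. Computers & Operations Research 2009;36:1090–109.

[10] Mastrolilli M, Svensson O. Hardness of approximating flow and job shop scheduling problems. Journal of the ACM 2011;58(5):article 20.

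[11] Feige U. A threshold of ln n for approximating set cover. Journal of the ACM 1998;45(4):634–52.

[12] Bansal N, Korula N, Nagarajan V, Srinivasan A. Solving packing integer programs via randomized rounding with alterations. Theory of Computing 2012;8:533–65.

[13] Dinur I, Steurer D. Analytical approach to parallel repetition. In: Proceedings of the 46th ACM symposium on theory of computing; 2014. p. 624–33. Numbering as in arXiv:1305.1979.

[14] Moshkovitz D, Raz R. Two-query PCP with subconstant error. Journal of the ACM 2010;57(5):article 29.

[15] Carter JL, Wegman MN. Universal classes of hash functions. Journal of Computer and System Sciences 1979;18(2):143–54.

[16] Raghavan P. Probabilistic construction of deterministic algorithms: approximating packing integer programs. Journal of Computer and System Sciences 1988;37(2):130–43.
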